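\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\wh}{\widehat}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathbf{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Exact Spectral Ratio Threshold of\\ Streaming Kernel PCA With Oja's Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oja's rule estimates the top principal component of $n$ feature vectors in $\R^m$ in one pass while storing a single vector. On arbitrarily ordered streams, it is known to reach error $O((\log m)/R)$ once the spectral ratio $R=\lambda_1/\lambda_2$ exceeds $C\log n\log m$. The best previous counterexample has $R=\Theta(\log m/\log\log m)$.

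We close this gap, including the leading constant. For $\ln\ln m=o(\ln n)$, the rule has a sharp threshold at
\[
R_*=\frac{1}{2\pi}\cdot\ln m\cdot\ln\min\{n,m\}.
\]
Below $R_*$, one explicit stream, built from the sinc kernel on sorted integers, makes the output almost orthogonal to the principal component for all learning rates at once. Polynomially many starting vectors do not help, and every prescribed learning-rate schedule also has a bad stream. Above $R_*$, for subpolynomial $R$, the optimal worst-case error is $(1+o(1))\ln m/(2R+2\sqrt{R^2-R_*^2})$.

The second logarithm requires negative kernel values. For nonnegative kernels, we show that $R/\ln m\to\infty$ suffices for every stream length, and that the optimal error is $(1+o(1))(\ln m)/(4R)$.
\end{abstract}

\section{Introduction}

Given points $x_1,\dots,x_n\in\R^d$ and a feature map $\phi:\R^d\to\R^m$, kernel principal component analysis (kernel PCA) \cite{ssm97} asks for the top unit eigenvector $v^*$ of $\sum_{i=1}^n\phi(x_i)\phi(x_i)^\top$. In the streaming version, each point is seen once, in an order we do not control, and there is no room for this $m\times m$ matrix.

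The standard small-space method is Oja's rule \cite{o82}. It draws $v_0\sim\N(0,I_m)$, updates
\begin{align}\label{eq:oja}
v_i=v_{i-1}+\eta\,\langle\phi(x_i),v_{i-1}\rangle\,\phi(x_i),
\end{align}
and returns $\wh v_n=v_n/\|v_n\|_2$. Its error is $1-\langle\wh v_n,v^*\rangle^2$. Let $R$ be the ratio of the two largest eigenvalues. Deng, Song, Wang and Zhang \cite{dswz23} bound the error of this algorithm by $O((\log m)/R)$ when $R\ge C\log n\log m$ and $\eta$ is suitably tuned.\footnote{Their theorem is written with $d$ in place of $m$. The iterate lives in $\R^m$, and their conclusion gives the space as $O(m)$, so we read the dimension as $m$.} Price and Xun \cite{px24} prove this guarantee for linear PCA.

The factor $\log m$ is easy to explain, since a random start has correlation about $m^{-1/2}$ with $v^*$. The factor $\log n$ is less natural. It enters through a chaining argument, and it is absent when the updates commute or arrive in random order. This leads to the question
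\begin{center}
{\it How far can the condition $R\ge C\log n\log m$ and the error $(\log m)/R$ be improved?}
\end{center}
We answer this question for Oja's rule up to a factor $1+o(1)$. In particular, both logarithms are necessary.

\subsection{Related Work}

\paragraph{Streaming PCA in Arbitrary Order.}
The analyses of \cite{dswz23,px24} share two steps: a long iterate must be accurate, and an iterate started at $v^*$ becomes long. Our upper bounds keep this outline. Price and Xun observe that the maximal inequality responsible for $\log n$ is tight for general arrays \cite[Remark 2.4]{px24}, but they give no stream on which the algorithm suffers this loss. They also prove that error $1/(CR^2)$ requires $\Omega(m^2/R^3)$ bits for any algorithm.

The closest work is by Kacham and Woodruff \cite{kw24}. They reduce the condition to $R\ge C\log^2m$ by subsampling the stream, and to $R\ge C\log m$ in random order. They also construct a rank-three instance with $R=\Theta(\log m/\log\log m)$ on which Oja's rule with a fixed learning rate fails. For $n\ge m$, we raise this to $(\frac1{2\pi}-o(1))\ln^2m$, and we prove that this is best possible.

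\paragraph{Oja's Rule in Other Models.}
For independent Gaussian samples, Dey \cite{d26} finds a sharp transition in the number of samples. For online PCA, Zheng \cite{z26} shows that each fixed step size, and each of a class of decaying schedules, can suffer linear regret. Buzaglo, Garber, Hazan and Shamir \cite{bghs26} show that a random step size restores nearly optimal regret. In our problem a random step size does not help, because one stream defeats all step sizes.

\paragraph{Triangular Truncation.}
Deleting the upper triangle of a matrix can increase its norm by a logarithmic factor, and Hilbert-type matrices attain this \cite{kp70,acn92}. Our Lemma~\ref{lem:truncation} is a finite-dimensional form of the Matsaev and Gohberg--Krein estimates for Volterra operators \cite{gk70}. We prove it for completeness and claim no novelty for it. The same phenomenon causes a logarithmic loss for successive over-relaxation \cite{o94} and appears in bounds for cyclic Kaczmarz iterations \cite{oz15}. The Gram matrix of our noise vectors is the prolate matrix \cite{s78}.

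\subsection{Our Result}

Write $k:=\min\{n,m\}$ and $R_*:=\frac1{2\pi}\ln m\ln k$. As in earlier work, the upper bounds assume that no single vector is too long. The assumption is automatic for normalized kernels and can always be met by splitting vectors (Section~\ref{sec:streams}). All our hard streams satisfy it.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
Fix $\epsilon\in(0,1)$, and let $k\to\infty$ with $\ln\ln m=o(\ln k)$ and $R=k^{o(1)}$.
\begin{itemize}
\item If $R\le(1-\epsilon)R_*$, there is a stream with spectral ratio at least $R$ on which, with high probability, $\sup_{\eta>0}\langle\wh v_n,v^*\rangle^2=o(1)$.
\item If $R\ge(1+\epsilon)R_*$, the worst-case error of optimally tuned Oja's rule is
\begin{align*}
(1+o(1))\cdot\frac{\ln m}{2\big(R+\sqrt{R^2-R_*^2}\big)} .
\end{align*}
\end{itemize}
\end{theorem}

The lower bounds hold even if $\eta$ is chosen after seeing the stream and $v_0$. The first part extends to the whole span of $m^{\epsilon/2}$ parallel iterates, and to arbitrary prescribed schedules (Corollary~\ref{cor:schedule}).

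The guarantee of \cite{dswz23} is stated for every feature map, and our hard kernel takes both signs. For nonnegative kernels the guarantee can be improved by a full logarithm.

\begin{theorem}[Informal version of Theorem~\ref{thm:nonneg}]
Suppose that $R/\ln m\to\infty$ and $R=m^{o(1)}$. Over streams with $\langle\phi(x_i),\phi(x_j)\rangle\ge0$ for all $i,j$, the worst-case error of optimally tuned Oja's rule is $(1+o(1))(\ln m)/(4R)$, however long the stream is.
\end{theorem}

\paragraph{Roadmap.}
Section~\ref{sec:overview} explains the ideas, and Section~\ref{sec:preli} collects standard tools. Section~\ref{sec:def} defines our streams and puts the update rule in matrix form. Section~\ref{sec:result} derives the theorems from three lemmas proved in the appendix. Section~\ref{sec:conclusion} concludes.

\section{Technique Overview}\label{sec:overview}

This section is informal. Scale the data so that $\lambda_1=R$ and $\lambda_2\le1$, and put $\mu=1/\eta$ and $\theta=\frac1{2\pi}\ln k$.

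\subsection{Oja's Rule as a Triangular System}
The final iterate is $v_0$ plus a linear combination of the feature vectors. The coefficients solve a linear system with matrix $\mu I-L$, where $L$ is the strictly lower triangular part of the kernel matrix. The noise, meaning the part of the data orthogonal to the principal direction, has a kernel matrix of norm at most $1$. Its triangular part can nevertheless have norm about $\theta$.

\subsection{A Kernel That Cancels the Signal}
We feed the integers, in increasing order, to the kernel
\begin{align}\label{eq:kernel}
\kappa(s,t)=\frac{\sin(\pi(s-t)/2)}{\pi(s-t)}+\sigma^2\cos(\pi s/2)\cos(\pi t/2).
\end{align}
The second term is the signal. It sits exactly at the edge of the frequency band of the first term, and it is supported on even times. On coefficients near this frequency, the noise couples even and odd times antisymmetrically with strength $\theta$. So the scalar $\mu$ is in effect replaced by $\left(\begin{smallmatrix}\mu&\theta\\-\theta&\mu\end{smallmatrix}\right)$. The signal then feels the learning rate $\mu/(\mu^2+\theta^2)$, and its logarithmic growth is about
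\begin{align}\label{eq:g}
g(\eta):=\frac{\eta R}{1+\eta^2\theta^2}\le\frac{R}{2\theta}.
\end{align}
Escaping a random start takes growth $\frac12\ln m$. This gives the threshold $R_*=\theta\ln m$.

\subsection{Overview of Our Analysis Approach}

\paragraph{All Learning Rates at Once.}
For large $\eta$ the noise itself grows exponentially, so bounding $\|v_n\|_2$ cannot prove failure. We use a dual certificate instead. It writes the signal coordinate of $v_n$ as a linear function of $v_0$ of norm about $e^{g(\eta)}$, plus a remainder that is tiny compared with $\|v_n\|_2$. The system is block Toeplitz, and the instability comes from a single zero of the determinant of its symbol. We cancel that zero with a linear factor, which affects only one coordinate of the remainder.

\paragraph{Matching Growth.}
We cut an arbitrary stream into blocks that each carry a constant amount of signal. Within a block, $L+L^\top\succeq-2I$ and $\|L\|\le\theta+4$. These two facts give growth $(1-o(1))g(\eta)$ without chaining. For a nonnegative kernel, truncation cannot increase the norm, and $\theta$ disappears.

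\paragraph{Exact Error.}
Above the threshold, the algorithm needs $g(\eta)\ge\frac12\ln m$, which bounds $\eta$ from below. A short suffix of fresh noise directions then forces error about $\eta/2$, which matches the upper bound.

\section{Preliminary}\label{sec:preli}

\paragraph{Notations.}
We write $\|A\|$ for the operator norm, $\ii$ for $\sqrt{-1}$, and $\wh v$ for $v/\|v\|_2$. The orthogonal projection onto a subspace $V$ is $\Pi_V$. The sine of the angle between two lines is $\sin(u,v)=\|\wh u\wh u^\top-\wh v\wh v^\top\|$, so it obeys the triangle inequality. Throughout,
\begin{align*}
k=\min\{n,m\},\qquad\theta=\frac{\ln k}{2\pi},\qquad R_*=\theta\ln m,\qquad\mu=1/\eta,\qquad R\ge2,
\end{align*}
and $g$ is defined by Eq.~\eqref{eq:g}. Asymptotic statements concern sequences of parameters, with $\epsilon$, $\delta$ and $Q$ fixed, and hold for all sufficiently late terms. ``With high probability'' means with probability $1-o(1)$. Arithmetic is exact.

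\begin{definition}
The \emph{standard regime} is $k\to\infty$, $\ln\ln m=o(\ln k)$ and $R=k^{o(1)}$.
\end{definition}

The first two conditions hold whenever $n$ and $m$ are polynomially related, and they imply $R_*=k^{o(1)}$.

\subsection{Basic Probability Tools}

\begin{fact}\label{fac:prob}
The following statements hold.
\begin{itemize}
\item Part 1. If $v\sim\N(0,I_m)$ and $U$ is a fixed subspace of dimension at least $m/2$, then $\sqrt m/2\le\|\Pi_Uv\|_2\le\|v\|_2\le2\sqrt m$ with probability $1-e^{-\Omega(m)}$.
\item Part 2. If $\xi\sim\N(0,1)$, then $\Pr[|\xi+c|\le t]\le t$ for all $c\in\R$ and $t>0$.
\item Part 3. If $V$ is the span of $\ell\le m$ independent $\N(0,I_m)$ vectors and $u$ is fixed, then $\|\Pi_Vu\|_2^2\le\frac{14\ell\ln m}{m}\|u\|_2^2$ with probability at least $1-2m^{-6}$.
\end{itemize}
\end{fact}

Part 1 is the chi-square tail bound, and Part 2 holds because the Gaussian density is below $1/2$. For Part 3, rotate so that $V$ is a coordinate subspace and $\wh u$ is uniform on the sphere. Each coordinate then exceeds $t$ in absolute value with probability at most $2e^{-mt^2/2}$.

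\subsection{Basic Algebra Tools}

Both statements below are proved in Appendix~\ref{sec:app_algebra}.

\begin{lemma}[Triangular truncation]\label{lem:truncation}
Let $K$ be a real symmetric matrix of rank at most $r$, where $r\ge1$, with $0\preceq K\preceq I$. Its strictly lower triangular part has norm at most $\frac1{2\pi}\ln r+1$.
\end{lemma}

\begin{claim}\label{cla:eta_star}
Let $\epsilon\in(0,1)$ and $R\ge(1+\epsilon)R_*$. Define
\begin{align*}
\eta_*:=\frac{\ln m}{R+\sqrt{R^2-R_*^2}} .
\end{align*}
Then $\frac{\ln m}{2R}\le\eta_*\le\frac1\theta$. Moreover, $g((1+\epsilon/2)\eta_*)\ge(1+\epsilon^2/8)\frac{\ln m}2$, and $g(\eta)\le(1-\epsilon^2/8)\frac{\ln m}2$ for all $0<\eta\le(1-\epsilon/2)\eta_*$.
\end{claim}

\section{Basic Definitions and Properties of the Streams and the Update Rule}\label{sec:def}

Section~\ref{sec:streams} fixes the class of inputs, Section~\ref{sec:hard} gives the construction, and Section~\ref{sec:update} records what we need about the update.

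\subsection{Definitions of Streams}\label{sec:streams}

Write $z_i:=\phi(x_i)$, let $Z$ be the matrix with columns $z_i$, and let $S:=ZZ^\top$. Let $v^*$ be a top unit eigenvector of $S$, and let $P:=I-v^*(v^*)^\top$. The error of Eq.~\eqref{eq:oja} with learning rate $\eta$ is $\err(\eta):=\|P\wh v_n\|_2^2$.

\begin{definition}
A stream is \emph{$R$-admissible} if $\lambda_1(S)\ge R$, $\lambda_2(S)\le1$, and $\|z_i\|_2^2\le2$ for all $i$.
\end{definition}

Scaling the data is equivalent to scaling $\eta$. Any stream with spectral ratio at least $R$ meets the first two conditions once it is scaled to have $\lambda_1(S)=R$. If all the $z_i$ have the same norm and $R\le n$, the third condition follows from $\tr[S]\le R+n-1$. In general, a long vector $z$ can be replaced by $j$ copies of $z/\sqrt j$. This preserves $S$, and our upper bounds use $n$ only through $\operatorname{rank}(S)\le k$.

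\subsection{The Hard Stream}\label{sec:hard}

Fix a unit vector $e_0\in\R^m$. Streams shorter than $n$ are padded with zero vectors, which change neither $S$ nor the output.

\begin{definition}
A stream is \emph{$R$-planted} if $z_i=a_ie_0+y_i$ with $y_i\perp e_0$, where $\sum_ia_i^2\ge R$, $\sum_iy_iy_i^\top\preceq I$, and $\|z_i\|_2^2\le2$ for all $i$.
\end{definition}

\begin{claim}\label{cla:planted}
An $R$-planted stream is $R$-admissible, and $\sin(e_0,v^*)\le R^{-1/2}$.
\end{claim}
\begin{proof}
We have $\lambda_1\ge e_0^\top Se_0\ge R$. The quadratic form of $S$ is at most $1$ on unit vectors orthogonal to $e_0$, so $\lambda_2\le1$. Let $Y$ have columns $y_i$. Then
\begin{align*}
\|(I-e_0e_0^\top)v^*\|_2=\|YZ^\top v^*\|_2/\lambda_1\le\lambda_1^{-1/2},
\end{align*}
where the first step uses $v^*=ZZ^\top v^*/\lambda_1$, and the second uses $\|Y\|\le1$.
\end{proof}

\begin{definition}[Sinc stream]\label{def:sinc}
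Let $N\ge R$ be an integer with $2N+1\le m$, and let $\sigma:=\sqrt{R/N}$. Choose $y_0,\dots,y_{2N-1}\perp e_0$ with
\begin{align*}
\langle y_s,y_t\rangle=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}e^{\ii(s-t)\omega}\,\mathrm d\omega=
\begin{cases}1/2,&s=t,\\[2pt] \frac{\sin(\pi(s-t)/2)}{\pi(s-t)},&s\ne t,\end{cases}
\end{align*}
and put $\phi(t):=\sigma\cos(\pi t/2)e_0+y_t$. The \emph{$(N,R)$-sinc stream} is $\phi(0),\phi(1),\dots,\phi(2N-1)$.
\end{definition}

By Parseval's identity, the prescribed Gram matrix lies between $0$ and $I$. So the vectors $y_t$ exist, and the stream is $R$-planted. Its inputs are one-dimensional, and its kernel is Eq.~\eqref{eq:kernel}.

\subsection{Properties Implied by Update Rule}\label{sec:update}

Let $b_i:=\eta\langle z_i,v_{i-1}\rangle$, and let $L$ be the strictly lower triangular part of $Z^\top Z$. Property 3 below is the ``growth implies correctness'' lemma of \cite{dswz23,px24}, with a factor $2$ retained.

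\begin{claim}\label{cla:update}
For every $\eta>0$ and every $v_0$, we have
\begin{itemize}
\item Property 1. $v_n=v_0+Zb$ and $(\mu I-L)b=Z^\top v_0$.
\item Property 2. $\|v_i\|_2^2=\|v_{i-1}\|_2^2+(2\mu+\|z_i\|_2^2)b_i^2$. In particular, the norm never decreases.
\item Property 3. If $\lambda_2(S)\le1$, then $\|Pv_i\|_2\le\|Pv_0\|_2+\sqrt{\eta/2}\,\|v_i\|_2$.
\end{itemize}
\end{claim}
\begin{proof}
{\bf Proof of Property 1.} The update is $v_i=v_{i-1}+b_iz_i$. Hence $\mu b_i=\langle z_i,v_0\rangle+\sum_{j<i}\langle z_i,z_j\rangle b_j$.

{\bf Proof of Property 2.} Expand $\|v_{i-1}+b_iz_i\|_2^2$ and use $\langle z_i,v_{i-1}\rangle=\mu b_i$.

{\bf Proof of Property 3.} We have $\|P(v_i-v_0)\|_2^2\le\sum_{j\le i}b_j^2\le\|v_i\|_2^2/(2\mu)$, where the first step uses $\|PZ\|^2=\lambda_2(S)\le1$, and the second uses Property 2.
\end{proof}

\section{Our Kernel PCA Result}\label{sec:result}

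\subsection{Bounds on the Final Output}

The first theorem shows that the sinc stream defeats every learning rate for which $g$ is too small.

\begin{theorem}\label{thm:fail}
In the standard regime, let $N\le k/8$ satisfy $\ln N=(1-o(1))\ln k$. Fix $\delta\in(0,1)$. Let $\eta_1\in(0,\infty]$ be such that $g(\eta)\le(1-\delta)\frac{\ln m}2$ for all real $\eta\in(0,\eta_1]$. Let $V$ be the span of $\ell\le m^{\delta/2}$ independent $\N(0,I_m)$ vectors. Then, with probability $1-O(m^{-2})$, the output on the $(N,R)$-sinc stream satisfies
\begin{align*}
|\langle\wh v_n,e_0\rangle|\le k^{-\delta/5}\qquad\text{for all real }\eta\in(0,\eta_1]\text{ and all }v_0\in V\setminus\{0\}.
\end{align*}
\end{theorem}
\begin{proof}
We ignore the padding. Let $\mathcal M$ be the set of multiples of $m^{-2}$ in $(0,m^2]$ that are at least $1/\eta_1$. The parameter $\vartheta$ of Lemma~\ref{lem:certificate} equals $(1-o(1))\theta$, and the hypotheses of that lemma hold. So for each $\nu\in\mathcal M$ there is a deterministic vector $\psi_\nu$ with
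\begin{align}\label{eq:cert}
\|Z^\top e_0-(\nu I-L)^\top\psi_\nu\|_2\le\sigma,\qquad
\|\psi_\nu\|_2\le m^{o(1)}e^{(1+o(1))g(1/\nu)}\le m^{(1-\delta)/2+o(1)} .
\end{align}
Put $u_\nu:=e_0+Z\psi_\nu$. Since $\|Z\|\le\sqrt R+1$, we also have $\|u_\nu\|_2\le m^{(1-\delta)/2+o(1)}$. Apply Part 3 of Fact~\ref{fac:prob} to $e_0$ and to the at most $m^4$ vectors $u_\nu$. With probability $1-O(m^{-2})$, all of their projections onto $V$ have norm at most $m^{-\delta/4+o(1)}$. Assume this event, and fix $\eta\le\eta_1$ and $v_0\in V\setminus\{0\}$.

{\bf Case 1.} Suppose $\mu\le m^2$. Round $\mu$ up to $\nu\in\mathcal M$. Then
\begin{align*}
|\langle e_0,v_n\rangle|
= & ~ |\langle e_0,v_0\rangle+\langle Z^\top e_0,b\rangle|\\
\le & ~ |\langle e_0,v_0\rangle+\psi_\nu^\top(\nu I-L)b|+\sigma\|b\|_2\\
\le & ~ |\langle u_\nu,v_0\rangle|+(m^{-2}\|\psi_\nu\|_2+\sigma)\|b\|_2\\
\le & ~ \big(m^{-\delta/4+o(1)}+\sqrt2\,(m^{-1}+\sigma)\big)\|v_n\|_2,
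\end{align*}
where the first and third steps use Property 1 of Claim~\ref{cla:update}, and the second uses Eq.~\eqref{eq:cert}. The last step uses $\|v_0\|_2\le\|v_n\|_2$ and $\|b\|_2^2\le2\|v_n\|_2^2$, which follow from Property 2 and $\|z_i\|_2^2\ge1/2$. Since $\sigma=k^{-1/2+o(1)}$ and $m\ge k$, the bound follows.

{\bf Case 2.} Suppose $\mu>m^2$. Expanding the product of the update matrices gives
\begin{align*}
\|v_n-v_0\|_2\le(e^{\eta\tr[S]}-1)\|v_0\|_2\le\|v_0\|_2/m,
\end{align*}
because $\tr[S]\le4N\le m/2$. Hence $|\langle e_0,\wh v_n\rangle|\le\|\Pi_Ve_0\|_2+1/m\le k^{-\delta/5}$.
\end{proof}

The second theorem is a converse that holds for every stream.

\begin{theorem}\label{thm:succeed}
Let $m\to\infty$, $R=m^{o(1)}$ and $\eta=o(1)$, and fix $\delta\in(0,1)$. Consider an $R$-admissible stream, and let $\Lambda:=\theta+4$. If all $\langle z_i,z_j\rangle\ge0$, we may instead let $\Lambda:=4$. If
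\begin{align*}
\frac{\eta R}{1+\eta^2\Lambda^2}\ge(1+\delta)\frac{\ln m}2,
\end{align*}
then $\err(\eta)\le(1+o(1))\eta/2$ with probability $1-m^{-\Omega(1)}$.
\end{theorem}
\begin{proof}
The hypotheses give $R\to\infty$ and $\eta\ge1/R=m^{-o(1)}$. Write $v_n=Bv_0$, where $B$ is the product of the update matrices. Lemma~\ref{lem:growth} gives $\|Bv^*\|_2\ge m^{1/2+\delta/3}$.

Write $v_0=\xi v^*+Pv_0$, where $\xi\sim\N(0,1)$ is independent of $Pv_0$. The component of $v_n$ along $Bv^*$ is $\xi\|Bv^*\|_2$ plus a function of $Pv_0$. By Parts 1 and 2 of Fact~\ref{fac:prob}, with probability $1-m^{-\Omega(1)}$ we have $\|v_0\|_2\le2\sqrt m$ and $\|v_n\|_2\ge m^{1/2+\delta/6}$. Property 3 of Claim~\ref{cla:update} then gives
\begin{align*}
\|P\wh v_n\|_2\le\sqrt{\eta/2}+2m^{-\delta/6}=(1+o(1))\sqrt{\eta/2}.
\end{align*}
Squaring proves the theorem.
\end{proof}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
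Fix $\epsilon\in(0,1)$. The following hold in the standard regime.
\begin{itemize}
\item Part 1. Let $R=(1-\epsilon)R_*$, and let $V$ be the span of at most $m^{\epsilon/2}$ independent $\N(0,I_m)$ vectors. The $(\lfloor k/8\rfloor,R)$-sinc stream is $R$-admissible, and on it, with probability $1-O(m^{-2})$,
\begin{align*}
\langle\wh v_n,v^*\rangle^2\le2/R\qquad\text{for all }\eta>0\text{ and all }v_0\in V\setminus\{0\}.
\end{align*}
\item Part 2. Let $R\ge(1+\epsilon)R_*$ and $\eta=(1+\epsilon/2)\eta_*$. On every $R$-admissible stream, $\err(\eta)\le(1+\epsilon)\eta_*/2$ with probability $1-m^{-\Omega(1)}$.
\item Part 3. Let $R\ge(1+\epsilon)R_*$. There is an $R$-admissible stream on which, with high probability, $\err(\eta)\ge(1-\epsilon)\eta_*/2$ for all $\eta>0$.
\end{itemize}
\end{theorem}
\begin{proof}
{\bf Proof of Part 1.} For every $\eta$ we have $g(\eta)\le R/(2\theta)=(1-\epsilon)\frac{\ln m}2$. So Theorem~\ref{thm:fail} applies with $\delta=\epsilon$ and $\eta_1=\infty$. Together with Claim~\ref{cla:planted}, it gives
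\begin{align*}
|\langle\wh v_n,v^*\rangle|\le|\langle\wh v_n,e_0\rangle|+\sin(e_0,v^*)\le k^{-\epsilon/5}+R^{-1/2}\le\sqrt{2/R}.
\end{align*}

{\bf Proof of Part 2.} We have $\eta\le2/\theta=o(1)$ and $\theta+4=(1+o(1))\theta$. By Claim~\ref{cla:eta_star}, Theorem~\ref{thm:succeed} applies with $\delta=\epsilon^2/9$.

{\bf Proof of Part 3.} Let $\eta_1:=(1-\epsilon/2)\eta_*$. By Claim~\ref{cla:eta_star}, $\eta_1=o(1)$ and $\eta_1R\to\infty$, and Theorem~\ref{thm:fail} applies with $N=\lfloor k/8\rfloor$, $\delta=\epsilon^2/8$ and $\ell=1$. So this sinc stream meets the hypotheses of Lemma~\ref{lem:suffix}. Take $Q=\lceil2/\epsilon\rceil$ there. The extended stream has length $2N+o(R)\le n$. With high probability, its error for every $\eta$ is at least
\begin{align*}
(1-o(1))\frac{(1-\epsilon/2)\eta_*}{2+\epsilon/2}\ge(1-\epsilon)\frac{\eta_*}2 .
\end{align*}
This proves Part 3.
\end{proof}

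Part 1 covers all smaller ratios, because an $R$-admissible stream is $R'$-admissible for $R'\le R$. It covers the block version of Oja's rule, because orthonormalization does not change the span of the iterates. It also covers the full algorithm of \cite{px24}, which returns either one of several Oja outputs or one input vector. Indeed, every vector $z$ of the sinc stream has $|\langle\wh z,e_0\rangle|\le\sqrt2\,\sigma=o(1)$.

\subsection{Learning-Rate Schedules}

We reduce an arbitrary schedule to a constant one by selecting positions and rescaling the vectors. Rescaling the input to undo a known schedule is also used in \cite{z26}.

\begin{corollary}\label{cor:schedule}
Fix $\epsilon\in(0,1)$, and let $R=(1-\epsilon)R_*$ in the standard regime. For any $\tau_1,\dots,\tau_n>0$, there is an $R$-admissible stream on which Oja's rule with learning rate $\eta\tau_i$ at step $i$ satisfies $\sup_{\eta>0}\langle\wh v_n,v^*\rangle^2=o(1)$ with high probability.
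\end{corollary}
\begin{proof}
Let $r:=\lceil R\rceil$, so that $r=o(n)$. Let $\tau_-$ and $\tau_+$ be the $r$-th smallest and the $r$-th largest weight.

{\bf Case 1.} Suppose $\tau_+\ge m\tau_-$. Take a unit vector $e_1\perp e_0$. Put $e_0$ at the $r$ positions of smallest weight, $e_1/\sqrt r$ at the $r$ positions of largest weight, and zero elsewhere. This stream is $R$-admissible, and $v^*=e_0$.

Let $t:=\eta\tau_-$. The algorithm multiplies the $e_0$ coordinate by at most $(1+t)^r$, and the $e_1$ coordinate by at least $(1+mt/r)^r$. If $t\le1/r$, the first factor is at most $e$. Otherwise, the ratio of the second factor to the first is at least $m/(r(r+1))\ge\sqrt m$. With high probability, $|\langle v_0,e_0\rangle|\le\ln m$, $|\langle v_0,e_1\rangle|\ge1/\ln m$ and $\|v_0\|_2\ge\sqrt m/2$. On this event, $|\langle\wh v_n,e_0\rangle|=O((\ln^2m)/\sqrt m)$ for every $t$.

{\bf Case 2.} Suppose $\tau_+<m\tau_-$. At least $n-2r$ weights lie in $[\tau_-,m\tau_-]$, so some interval $[\tau,(1+\epsilon)\tau]$ contains $\Omega(n/\ln m)\ge k^{1-o(1)}$ of them. Choose $2N$ such positions, with $N\le k/8$ and $\ln N=(1-o(1))\ln k$. Let $R':=(1+\epsilon)R=(1-\epsilon^2)R_*$. Place the $(N,R')$-sinc stream at these positions in order, multiply the vector at position $i$ by $\sqrt{\tau/\tau_i}$, and put zero elsewhere.

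Let $S'$ be the matrix $ZZ^\top$ of the unscaled stream. Then $S'/(1+\epsilon)\preceq S\preceq S'$, so the new stream is $R$-admissible. The output equals that of the constant rate $\eta\tau$ on the unscaled stream. With high probability, for all $\eta$,
\begin{align*}
R\,\langle\wh v_n,v^*\rangle^2\le\wh v_n^\top S\wh v_n\le\wh v_n^\top S'\wh v_n\le\big(\sqrt{R'}\,|\langle\wh v_n,e_0\rangle|+1\big)^2\le2,
\end{align*}
where the third step uses Definition~\ref{def:sinc}, and the last uses Theorem~\ref{thm:fail} with $R'$ in place of $R$, $\delta=\epsilon^2$ and $\eta_1=\infty$.
\end{proof}

\subsection{Nonnegative Kernels}

Call a stream \emph{nonnegative} if $\langle z_i,z_j\rangle\ge0$ for all $i,j$.

\begin{theorem}\label{thm:nonneg}
Fix $\epsilon\in(0,1)$. Let $m\to\infty$, $R/\ln m\to\infty$ and $R=m^{o(1)}$.
\begin{itemize}
\item Part 1. Let $\eta=(1+\epsilon/2)\frac{\ln m}{2R}$. On every nonnegative $R$-admissible stream, of any length, $\err(\eta)\le(1+\epsilon)\frac{\ln m}{4R}$ with probability $1-m^{-\Omega(1)}$.
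\item Part 2. There is a nonnegative $R$-admissible stream of length at most $2R$ on which, with high probability, $\err(\eta)\ge(1-\epsilon)\frac{\ln m}{4R}$ for all $\eta>0$.
\end{itemize}
\end{theorem}
\begin{proof}
Part 1 is Theorem~\ref{thm:succeed} with $\Lambda=4$ and $\delta=\epsilon/4$.

For Part 2, start with $\lceil R\rceil$ copies of $e_0$, and let $\eta_1:=(1-\epsilon/2)\frac{\ln m}{2R}$. For $\eta\le\eta_1$, these copies multiply the $e_0$ coordinate by at most $e^{\eta_1(R+1)}=O(m^{1/2-\epsilon/4})$. With high probability, this coordinate starts at most $\ln m$ in absolute value, and the norm is always at least $\sqrt m/2$. So Lemma~\ref{lem:suffix} applies, and $Q=\lceil2/\epsilon\rceil$ gives the stated bound as in Part 3 of Theorem~\ref{thm:main}. The appended vectors keep all inner products nonnegative.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For the algorithm of \cite{dswz23}, the condition $R\ge C\log n\log m$ can be improved to $R\ge(\frac1{2\pi}+o(1))\ln m\ln\min\{n,m\}$, and in the standard regime it can be improved no further. Far above this threshold, the best constant in the error $(\ln m)/R$ is $1/4$. Nonnegative kernels avoid the second logarithm entirely. Our lower bounds concern Oja's rule from a random start. They are not space lower bounds for general streaming algorithms, and they leave open whether learning rates that adapt to the data from step to step can do better.

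\appendix
\section*{Appendix}

\paragraph{Roadmap.}
Appendix~\ref{sec:app_algebra} proves the algebraic tools and two estimates for an analytic function. Appendix~\ref{sec:app_analysis} proves the three lemmas used in Section~\ref{sec:result}.

\section{More Algebra Tools}\label{sec:app_algebra}

\begin{proof}[Proof of Lemma~\ref{lem:truncation}]
Let $L$ be the strictly lower triangular part of $K$. Both $K$ and its diagonal lie between $0$ and $I$, so $\|L+L^\top\|\le1$.

Next we bound the Hermitian matrix $\ii(L-L^\top)$. Let $\xi$ be a complex unit vector. By continuity, we may assume that it has no zero entry. Since $K$ is symmetric,
\begin{align*}
\xi^*\,\ii(L-L^\top)\,\xi=\tr[KH],\qquad\text{where }H_{s,t}:=\ii\sgn(s-t)\,\overline{\xi_s}\,\xi_t .
\end{align*}
Split $[0,1]$ into consecutive intervals $I_s$ of length $|\xi_s|^2$. The functions $\mathbf 1_{I_s}/\overline{\xi_s}$ are orthonormal in $L^2[0,1]$. In this orthonormal system, $H$ is the compression of the self-adjoint operator
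\begin{align*}
(\mathcal T\chi)(x):=\ii\int_0^1\sgn(x-y)\chi(y)\,\mathrm dy .
\end{align*}
Direct integration shows that $\mathcal T$ is diagonal in the orthonormal basis $e^{\ii\pi(2j-1)x}$, $j\in\mathbb Z$, with eigenvalues $\frac2{\pi(2j-1)}$. By the min-max principle, the $j$-th largest eigenvalue of each of $H$ and $-H$ is at most $\frac2{\pi(2j-1)}$. Therefore
\begin{align*}
|\tr[KH]|\le\frac2\pi\sum_{j=1}^r\frac1{2j-1}\le\frac{2+\ln r}\pi,
\end{align*}
where the first step uses $\tr[KA]\le\sum_j\lambda_j(K)\lambda_j(A)$ for $A=\pm H$, and the second uses $\frac1{2j-1}\le\frac12\ln\frac j{j-1}$ for $j\ge2$. It follows that $\|L\|\le\frac12+\frac{2+\ln r}{2\pi}\le\frac{\ln r}{2\pi}+1$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cla:eta_star}]
The equation $g(\eta)=\frac12\ln m$ is quadratic in $\eta$, and $\eta_*$ is its smaller root. From its formula, $\eta_*\ge\frac{\ln m}{2R}$ and $t:=\theta\eta_*\le R_*/R\le1/(1+\epsilon)$. For $s=\pm\epsilon/2$,
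\begin{align*}
\frac{g((1+s)\eta_*)}{g(\eta_*)}=1+s\cdot\frac{1-(1+s)t^2}{1+(1+s)^2t^2}.
\end{align*}
Since $(1+s)t\le1$, the last fraction is at least $(1-t)/2\ge\epsilon/4$. It remains to note that $g$ increases on $(0,1/\theta]$.
\end{proof}

For complex $w$ with $|w|<1$, define
\begin{align*}
f(w):=\frac1\pi\sum_{j\ge0}\frac{w^j}{2j+1},\qquad h(w):=wf(w)^2 .
\end{align*}
We also set $h(-1):=-1/16$, which makes $h$ continuous on $[-1,0]$.

\begin{claim}\label{cla:h}
Let $w,w'$ lie in the open unit disk or equal $-1$.
\begin{itemize}
\item Property 1. $\re h(w)\ge-\frac1{16}$. If $|1-w|\le1$, then $\re h(w)\ge\big(\frac1{2\pi}\ln\frac1{|1-w|}\big)^2-\frac1{16}$.
\item Property 2. $|h(w)-h(w')|\ge|w-w'|/40$.
\end{itemize}
\end{claim}
\begin{proof}
Choose $\sqrt w$ with nonnegative real part, and let $\zeta:=\frac12\ln\frac{1+\sqrt w}{1-\sqrt w}$. The power series of the logarithm gives $h(w)=\zeta^2/\pi^2$, and we have $w=\tanh^2\zeta$. The argument of the logarithm has nonnegative real part, so $|\im\zeta|\le\pi/4$.

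{\bf Proof of Property 1.} We have $\pi^2\re h(w)=(\re\zeta)^2-(\im\zeta)^2$ and
\begin{align*}
\re\zeta=\frac12\ln\frac{|1+\sqrt w|^2}{|1-w|}\ge\frac12\ln\frac1{|1-w|}.
\end{align*}

{\bf Proof of Property 2.} On the strip $|\im\zeta|\le\pi/4$, we have $|\cosh\zeta|^2\ge\cos^2(\im\zeta)\ge1/2$. So $\tanh$ is $2$-Lipschitz there. Define $\zeta'$ from $w'$ in the same way. Then
\begin{align*}
|w-w'|=|\tanh\zeta-\tanh\zeta'|\cdot|\tanh\zeta-\tanh(-\zeta')|\le4|\zeta^2-\zeta'^2|=4\pi^2|h(w)-h(w')|,
\end{align*}
and $4\pi^2<40$.
\end{proof}

\section{Analysis of Oja's Rule}\label{sec:app_analysis}

Section~\ref{sec:certificate} builds the dual certificate for the sinc stream. Section~\ref{sec:growth} proves the growth bound for all streams. Section~\ref{sec:suffix} analyzes the suffix that forces the error.

\subsection{A Dual Certificate for Every Learning Rate}\label{sec:certificate}

\begin{lemma}\label{lem:certificate}
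Consider the $(N,R)$-sinc stream. Suppose that $R\ge2$, $N\ge R^2$, and
\begin{align*}
\vartheta:=\frac1{2\pi}\ln\frac N{80R}-\frac14\ge1 .
\end{align*}
Then for every $\mu>0$ there is $\psi\in\R^{2N}$ such that
\begin{align*}
\|Z^\top e_0-(\mu I-L)^\top\psi\|_2\le\sigma
\qquad\text{and}\qquad
\|\psi\|_2\le1200\,R\ln N\cdot\exp\Big(\frac{\mu R}{\mu^2+\vartheta^2}\Big).
\end{align*}
\end{lemma}
\begin{proof}
Define
\begin{align*}
G:=\frac{\mu R}{\mu^2+\vartheta^2},\qquad\gamma:=G+1,\qquad\rho:=1-\gamma/N .
\end{align*}
Since $\vartheta\ge1$, we have $1\le\gamma\le R/2+1\le R\le N/80$. Hence $\rho^{-N}\le\exp(\gamma+\gamma^2/N)\le e^{G+2}$.

{\bf Step 1. The symbol.}
Changing the signs of stream vectors conjugates $L$ by a diagonal sign matrix and multiplies $Z^\top e_0$ by the same matrix. This does not affect the statement. So we may take the stream to be $p_0,q_0,\dots,p_{N-1},q_{N-1}$, where $p_t:=(-1)^t\phi(2t)$ and $q_t:=(-1)^t\phi(2t+1)$. By Definition~\ref{def:sinc},
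\begin{align*}
\langle p_t,e_0\rangle=\sigma,\qquad\langle q_t,e_0\rangle=0,\qquad\langle q_t,p_s\rangle=\frac1{\pi(2(t-s)+1)},
\end{align*}
and for $s\ne t$ we have $\langle p_t,p_s\rangle=\sigma^2$ and $\langle q_t,q_s\rangle=0$. Thus $\mu I-L$ is block lower triangular Toeplitz with $2\times2$ blocks. Its $(t,s)$ block is $M_{t-s}$ for $t\ge s$, where
\begin{align*}
M(w):=\sum_{j\ge0}M_jw^j=\begin{pmatrix}\mu-\dfrac{\sigma^2w}{1-w}&wf(w)\\[8pt]-f(w)&\mu\end{pmatrix}.
\end{align*}
The determinant of this symbol is
\begin{align*}
D(w)=\mu^2+h(w)-\frac{\mu\sigma^2w}{1-w}.
\end{align*}
On $[-1,0]$, the function $D$ is real and continuous, and $D(0)>0$. If it has a zero there, let $w_0$ be such a zero. Otherwise let $w_0:=-1$, in which case $D(w_0)>0$.

{\bf Step 2. A lower bound on the determinant.}
We show that
\begin{align}\label{eq:det}
|D(w)|\ge\frac{(1+\mu)\,|w-w_0|}{160\gamma}\qquad\text{for all }|w|\le\rho .
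\end{align}
Note that $|w-w_0|\le2$.

{\it Case 1: $|1-w|<80\sigma^2$.} Property 1 of Claim~\ref{cla:h} gives $\re h(w)\ge(\vartheta+\frac14)^2-\frac1{16}\ge\vartheta^2$. Therefore
\begin{align*}
\re D(w)\ge\mu^2+\vartheta^2-\frac{\mu R}\gamma=\frac{\mu^2+\vartheta^2}\gamma\ge\frac{1+\mu}{2\gamma},
\end{align*}
where the first step uses $|1-w|\ge\gamma/N$ and $\sigma^2=R/N$, the second uses $\mu R=(\gamma-1)(\mu^2+\vartheta^2)$, and the last uses $\vartheta\ge1$.

{\it Case 2: $|1-w|\ge80\sigma^2$ and $\mu>1$.} Here $\re D(w)\ge\mu^2-\frac1{16}-\frac\mu{80}\ge\frac{1+\mu}4$.

{\it Case 3: $|1-w|\ge80\sigma^2$ and $\mu\le1$.} We have the identity
\begin{align*}
D(w)=\big[D(w_0)+h(w)-h(w_0)\big]-\frac{\mu\sigma^2(w-w_0)}{(1-w)(1-w_0)} .
\end{align*}
The bracket has modulus at least $|h(w)-h(w_0)|$. This is clear if $D(w_0)=0$. Otherwise $w_0=-1$, and it holds because $D(-1)>0$ and $\re(h(w)-h(-1))\ge0$. By Property 2 of Claim~\ref{cla:h} and $1-w_0\ge1$,
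\begin{align*}
|D(w)|\ge\frac{|w-w_0|}{40}-\frac{|w-w_0|}{80}\ge\frac{(1+\mu)|w-w_0|}{160}.
\end{align*}
So Eq.~\eqref{eq:det} holds in all three cases.

{\bf Step 3. The certificate.}
The function $(w-w_0)/D(w)$ is meromorphic in the unit disk. By Eq.~\eqref{eq:det}, it has no pole in $|w|\le\rho$. So the row vector
\begin{align*}
\Psi(w):=\frac{\sigma\,(w-w_0)}{(1-w_0)(1-w)D(w)}\cdot\big(\mu,\ -wf(w)\big)=\sum_{j\ge0}\Psi_jw^j
\end{align*}
is analytic near this closed disk, and its coefficients are real. Since $(\mu,-wf(w))M(w)=(D(w),0)$, we get
\begin{align}\label{eq:psiM}
\Psi(w)M(w)=\Big(\frac\sigma{1-w}-\frac\sigma{1-w_0},\ 0\Big).
\end{align}
Let block $t$ of $\psi^\top$ be $\Psi_{N-1-t}$, for $0\le t<N$. Block $s$ of $\psi^\top(\mu I-L)$ is $\sum_{t=s}^{N-1}\Psi_{N-1-t}M_{t-s}$, which is the coefficient of $w^{N-1-s}$ in Eq.~\eqref{eq:psiM}. It equals $(\sigma,0)$ for $s<N-1$, and $(\sigma-\frac\sigma{1-w_0},0)$ for $s=N-1$. Every block of $e_0^\top Z$ is $(\sigma,0)$. So the difference has norm $\sigma/(1-w_0)\le\sigma$.

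{\bf Step 4. The norm of the certificate.}
On the circle $|w|=\rho$, we have $|f(w)|\le\frac1\pi(1+\frac12\ln\frac1{1-\rho})\le\ln N$. So Eq.~\eqref{eq:det} gives $\|\Psi(w)\|_2\le160\sigma\gamma(\ln N)/|1-w|$ there. The mean of $|1-w|^{-2}$ over this circle is $1/(1-\rho^2)\le N/\gamma$. Hence
\begin{align*}
\|\psi\|_2^2\le\rho^{-2N}\sum_{j\ge0}\|\Psi_j\|_2^2\rho^{2j}
\le e^{2G+4}(160\sigma\gamma\ln N)^2\,\frac N\gamma
\le e^{2G+4}(160R\ln N)^2,
\end{align*}
where the second step uses Parseval's identity, and the last uses $\sigma^2N=R$ and $\gamma\le R$. Finally, $160e^2<1200$.
\end{proof}

\subsection{Lower Bound on Log of Norm}\label{sec:growth}

The next lemma sharpens the growth lemma of \cite{dswz23} and \cite[Lemma 2.6]{px24}. Those have the same form, with $O(\log n)$ in place of $\Lambda$ and a constant-factor loss.

\begin{lemma}\label{lem:growth}
Consider an $R$-admissible stream with $\operatorname{rank}(S)\le k$, and let $\Lambda$ be as in Theorem~\ref{thm:succeed}. If $v_0=v^*$ and $0<\eta\le1/100$, then
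\begin{align*}
\ln\|v_n\|_2\ge(1-5\sqrt\eta)\cdot\frac{\eta(R-1)}{1+\eta^2\Lambda^2}.
\end{align*}
\end{lemma}
\begin{proof}
Let $a_i:=\langle z_i,v^*\rangle$, so that $a_i^2\le2$ and $\sum_ia_i^2\ge R$. Scan the stream, and close a block as soon as its mass $T:=\sum a_i^2$ reaches $1$. Each closed block has $T\in[1,3]$, and the closed blocks have total mass at least $R-1$. Fix a closed block, and let $Z$, $L$ and $a$ now refer to this block only.

The Gram matrix of the block is $aa^\top+K$, where $K=Z^\top PZ$ has rank at most $k$ and satisfies $0\preceq K\preceq I$. The strictly lower triangular part of $aa^\top$ has Frobenius norm at most $T$. So Lemma~\ref{lem:truncation} gives $\|L\|\le\theta+4$. If the Gram matrix is nonnegative, then $0\le L\le Z^\top Z$ entrywise, and so $\|L\|\le\|Z^\top Z\|\le4$. In both cases $\|L\|\le\Lambda$. Also $L+L^\top\succeq-2I$, because the Gram matrix is positive semidefinite with diagonal entries at most $2$.

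Let $v$ be the iterate entering the block, rescaled to unit norm. Let $v'$ be the result of running the block from $v$, let $b$ be the coefficients of this run, and let $c:=\mu b$. Property 3 of Claim~\ref{cla:update} gives $\|Pv\|_2^2\le\eta/2$. Hence
\begin{align*}
\|Z^\top v\|_2\ge\sqrt T\,|\langle v,v^*\rangle|-\|Pv\|_2\ge\sqrt T(1-2\sqrt\eta).
\end{align*}
On the other hand, Property 1 gives $Z^\top v=(I-\eta L)c$, and so
\begin{align*}
\|Z^\top v\|_2^2=\|c\|_2^2-\eta\,c^\top(L+L^\top)c+\eta^2\|Lc\|_2^2\le(1+2\eta)(1+\eta^2\Lambda^2)\|c\|_2^2 .
\end{align*}
By Property 2, $\|v'\|_2^2\ge1+2\eta\|c\|_2^2\ge1+2t$, where
\begin{align*}
t:=\frac{(1-2\sqrt\eta)^2}{1+2\eta}\cdot\frac{\eta T}{1+\eta^2\Lambda^2}\le3\eta .
\end{align*}
Therefore
\begin{align*}
\ln\|v'\|_2\ge\frac t{1+2t}\ge(1-4\sqrt\eta-8\eta)\frac{\eta T}{1+\eta^2\Lambda^2}\ge(1-5\sqrt\eta)\frac{\eta T}{1+\eta^2\Lambda^2},
\end{align*}
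where the first step uses $\ln(1+x)\ge x/(1+x)$, the second uses $t\le3\eta$, and the last uses $\eta\le1/100$. Sum this over the closed blocks. The remaining steps do not decrease the norm.
\end{proof}

\subsection{A Suffix That Forces Error}\label{sec:suffix}

Price and Xun \cite{px24} note that the last few vectors can turn the iterate by an angle of order $\sqrt\eta$. The next lemma obtains the sharp constant, with one suffix for all learning rates.

\begin{lemma}\label{lem:suffix}
Let $m\to\infty$, $R=m^{o(1)}$, $\eta_1=o(1)$ and $\eta_1R\to\infty$. Fix $Q\ge1$, and let $J:=\lceil Q/\eta_1\rceil$, so that $J=o(R)$. Consider an $R$-planted stream that, together with $e_0$, spans a subspace $W$ of dimension at most $m/3$. Suppose that, with high probability, its output $\wh v$ satisfies $\sup_{0<\eta\le\eta_1}|\langle\wh v,e_0\rangle|=o(1)$.

Append $e_0+e_1,\dots,e_0+e_J$, where $e_1,\dots,e_J\in W^\perp$ are orthonormal. The new stream is $R$-planted, and with high probability
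\begin{align*}
\inf_{\eta>0}\err(\eta)\ge(1-o(1))\frac{\eta_1}{2+1/Q}.
\end{align*}
\end{lemma}
\begin{proof}
The new noise vectors are orthonormal and orthogonal to the old ones, so the stream remains $R$-planted. By Claim~\ref{cla:planted}, $\sin(e_0,v^*)\le R^{-1/2}=o(\sqrt{\eta_1})$. So it suffices to prove the bound for $\sin^2(v_n,e_0)$, where $v_n$ is the final iterate.

Let $u_j:=\langle v_0,e_j\rangle$ for $1\le j\le J$, and let $E$ be the norm of the component of $v_n$ orthogonal to $e_0$. The component of $v_0$ orthogonal to $W$ and to all the $e_j$ never changes. By Part 1 of Fact~\ref{fac:prob} and Markov's inequality, with high probability $E\ge\sqrt m/2$ for all $\eta$, and $\|u\|_2\le m^{1/4}$. Assume this event and the one in the hypothesis. Then $\|u\|_2=o(E)$, uniformly in $\eta$.

Let $s_j$ be the $e_0$ coordinate after $j$ suffix steps, and let $b_j$ be the coefficient of suffix step $j$. Only this step changes the $e_j$ coordinate. Hence
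\begin{align}\label{eq:suffix}
b_j=\eta(s_{j-1}+u_j),\qquad s_j=s_{j-1}+b_j,\qquad\langle v_n,e_j\rangle=u_j+b_j .
\end{align}
In particular, $\|b\|_2\le E+\|u\|_2=(1+o(1))E$.

{\bf Case 1.} Suppose $\eta\le\eta_1$. Then $\eta J\le Q+1$, and $s_j=(1+\eta)s_{j-1}+\eta u_j$. So
\begin{align*}
|s_J|\le e^{Q+1}\big(|s_0|+(Q+1)\|u\|_2\big)=o(\|v_n\|_2),
\end{align*}
where the last step uses the hypothesis on $s_0$ and the monotonicity of the norm. Thus $\sin^2(v_n,e_0)=1-o(1)$.

{\bf Case 2.} Suppose $\eta>\eta_1$. By Eq.~\eqref{eq:suffix}, $s_{j-1}=\mu b_j-u_j$. So some $j_0\in\{1,\dots,J\}$ has $s_{j_0-1}^2\le(\mu\|b\|_2+\|u\|_2)^2/J$. The same identity gives
\begin{align*}
s_j^2-s_{j-1}^2=(2\mu+1)b_j^2-2u_jb_j .
\end{align*}
Summing from $j_0$ to $J$, we obtain
\begin{align*}
s_J^2\le\frac{(\mu\|b\|_2+\|u\|_2)^2}J+(2\mu+1)\|b\|_2^2+2\|u\|_2\|b\|_2\le(1+o(1))\frac{2+1/Q}{\eta_1}E^2,
\end{align*}
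where the last step uses $\mu\le1/\eta_1$, $J\ge Q/\eta_1$ and $\eta_1=o(1)$. Since $\sin^2(v_n,e_0)=E^2/(E^2+s_J^2)$, the lemma follows.
\end{proof}

\end{document}
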